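# A Square-Root Law and a Sharp Entropy Limit for Individual Attribution in Monotone Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Individual attribution reads the record of a case and names a few causes whose removal would have prevented the outcome. We determine how well this can be done in the worst case with $p$ discrete causes that affect one another, assuming a known causal order, independent noises and monotone mechanisms. An explicit rule names on average at most $\sqrt p/\varepsilon^2$ causes per case and prevents the outcome in a fraction at least $\rho-3\varepsilon$ of cases. Here $\rho$ is the cumulative entropy of the risk distribution divided by the prevalence. Both $\sqrt p$ and $\rho$ are sharp. For a fixed nonconstant risk distribution, the worst-case fraction attainable with $k$ causes has order $k/\sqrt p$ when $k\le\sqrt p$, and tends exactly to $\rho$ when $\sqrt p\ll k\ll p$. Ranking causes one at a time has worst-case limit zero for every $k=o(p)$. When the causes determine the outcome, the limit $\rho$ still holds if monotonicity is replaced by a weaker condition that is testable under positivity. With neither condition, the limit is zero.

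## 1 INTRODUCTION

A customer buys a product after hundreds of contacts with an advertiser, and the early contacts influenced which later ones occurred. The advertiser wants a short list of contacts without which the purchase would not have happened. An engineer reading the log of a failed system wants a similar list. Before asking how to find one, we should ask whether it exists, how short it can be, and whether the record contains enough information to locate it.

Lu et al. [2023] identified the posterior effect of one cause among many. Zhao et al. [2023] extended this to sets of causes through the conditional counterfactual causal effect (CCCE). They selected the set with the largest CCCE and evaluated it by its *change rate*, which measures how often removing the selected causes reverses the outcome. In their experiments, selecting two causes jointly did better than ranking causes separately. Their theory, like the later sharp bounds of Zhou and Sun [2026], concerns the effect of a given set. It does not say whether any small set has a large effect.

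In this paper we find the worst-case change rate of the best attribution. Let $F$ be the distribution function of the risk $\mathrm P(Y=1\mid\mathbf X)$, let $\pi=\mathrm P(Y=1)$, and put
$$\rho(F)=-\frac1\pi\int_0^1F(s)\log F(s)\,ds .$$
Assume independent noises and monotone mechanisms, as Zhao et al. do, but allow any finite number of ordered levels. We prove that in every such model some rule naming at most $k$ causes has change rate at least
$$\rho(F)-4(\sqrt p/k)^{1/3}.$$
The rule uses only the causal order and the observational distribution. It therefore applies to ordinal and categorical causes, for which the effect of a set need not be identified. Conversely, for every $F$ and every $k=o(p)$, there are binary monotone models in which even exact maximization of CCCE is asymptotically no better than $\rho(F)$.

For example, suppose the causes determine an outcome of prevalence $1/2$. A large multiple of $\sqrt p$ causes then always explains almost $\log 2\approx69.3\%$ of cases, and no sublinear number guarantees more. As the outcome becomes rarer, this fraction tends to one and the number of causes needed does not grow.

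Section 2 fixes notation and reviews related work, and Section 3 defines the problem. Section 4 constructs the rules, proves their optimality and examines the role of monotonicity. Section 5 compares them with existing methods, and Section 6 concludes.

## 2 PRELIMINARY

### 2.1 NOTATION

The causes $\mathbf X=(X_1,\dots,X_p)$ are listed in a known causal order. Each takes values in a finite partially ordered set with least element $0$. This covers binary causes, ordinal causes, and categorical causes whose nonzero levels are incomparable. A cause is *present* if it is nonzero. The outcome $Y$ is binary, and
$$X_i=f_i(\mathbf X_{<i},U_i),\qquad Y=f_Y(\mathbf X,U_Y).$$
We call $\mathbf X$ the *record*, and an individual with $Y=1$ a *case*. For $S\subseteq[p]=\{1,\dots,p\}$, let $\mathbf X^S$ and $Y^S$ solve the same equations, with the same noises, after the causes in $S$ are set to $0$.

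Let $v_i(\mathbf z)$ be the probability of $Y=1$ when the first $i$ causes are set to $\mathbf z$. Write
$$r=v_p,\qquad R=r(\mathbf X),\qquad M_i=v_i(\mathbf X_{\le i}),\qquad \pi=\mathrm P(Y=1)>0 .$$
With independent noises, $M_i=\mathrm P(Y=1\mid\mathbf X_{\le i})$ is a martingale from $\pi$ to $R$. Let $F$ be the distribution function of $R$, and let $\kappa=\mathrm{Var}(R)/\pi\le1$. Let $n\ge1$ be any upper bound on the mean number of present causes among cases. One may always take $n=p$.

The coins $\xi_1,\dots,\xi_p$ are independent, uniform on $(0,1)$ and independent of the noises. We put $\mathcal F_i=\sigma(U_j,\xi_j:j\le i)$. Logarithms are natural, and $0\log0=0$.

### 2.2 RELATED ATTRIBUTION METHODS

The probability of necessity [Tian and Pearl, 2000, Pearl, 2009] treats one cause. For a set $S$ of binary causes, Zhao et al. [2023] define
$$\mathrm{CCCE}(\mathbf X_S\Rightarrow Y\mid\mathbf W=\mathbf w)=\mathrm E(Y_{\mathbf X_S=\mathbf 1}-Y_{\mathbf X_S=\mathbf 0}\mid\mathbf W=\mathbf w).$$
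Under monotonicity, and with evidence $(\mathbf X=\mathbf x,Y=1)$, this equals $\mathrm P(Y^S=0\mid\mathbf X=\mathbf x,Y=1)$. For $|S|=1$ it is the PostTCE of Lu et al. [2023]. Zhou and Sun [2026] bound such quantities sharply for finite variables, and Luo et al. [2026] study the interaction of two exposures. Small outcome-changing interventions also underlie degrees of responsibility [Chockler and Halpern, 2004], causal recourse [Karimi et al., 2020] and sequential counterfactual explanations [Tsirtsis et al., 2021]. We know of no result in this literature that gives the worst-case trade-off between the size of a set and its effect.

The closest mathematical results concern concentration of measure [Marton, 1986] and tampering with random processes [Lichtenstein et al., 1989]. Etesami et al. [2020] show that $O(\sqrt{p\log(1/\alpha\beta)})$ changes force an event of probability $\alpha$ with probability $1-\beta$. For a single change, martingale arguments give a bias of order $p^{-1/2}$ [Cleve and Impagliazzo, 1993, Khorasgani et al., 2019].

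We borrow from this work the idea of intervening where a martingale jumps. Its adversary, however, watches the *modified* process and reacts to it. An analyst sees only the factual record and does not know how later causes would have responded. This changes the answer: success can be capped at $\rho$, and without monotonicity it can vanish.

## 3 DEFINITION OF THE BEST CHANGE RATE

**Definition 1 (Change rate).** *An attribution rule is a set $S\subseteq[p]$ chosen from $\mathbf X$ and from randomness independent of the noises. Its change rate is*
$$\mathrm{CR}(S)=\mathrm P(Y^S=0\mid Y=1).$$
*The best change rate $\mathrm{CR}^*_k$ is the maximum over rules that always satisfy $|S|\le k$.*

This is the criterion of Zhao et al., normalized by the number of cases. The maximum is taken with full knowledge of the model, so in their setting
$$\mathrm{CR}^*_k=\mathrm E\Big[\max_{|S|\le k}\mathrm{CCCE}(\mathbf X_S\Rightarrow Y\mid\mathbf X,Y=1)\ \Big|\ Y=1\Big].$$
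Among cases, a variable downstream of $(\mathbf X,Y)$ with independent noise is a randomized function of $\mathbf X$. Using such variables as evidence therefore cannot improve on $\mathrm{CR}^*_k$.

**Definition 2 (Entropy limit).** *For a distribution function $F$ on $[0,1]$ with mean $\pi>0$, the entropy limit is $\rho(F)=-\pi^{-1}\int_0^1F\log F\,ds$.*

The quantity $\pi\rho(F)$ is the cumulative entropy of Di Crescenzo and Longobardi [2009]. Since $\int_0^1(1-F)\,ds=\pi$, we have $0\le\rho\le1$, and $\rho=0$ exactly when the risk is constant. If $Y$ is a function of $\mathbf X$, then
$$\rho=-\frac{(1-\pi)\log(1-\pi)}{\pi}.\tag{1}$$

## 4 ATTRIBUTION WITH FEW CAUSES

### 4.1 ASSUMPTIONS

**Assumption 1 (No confounding).** *The noises $U_1,\dots,U_p,U_Y$ are mutually independent.*

**Assumption 2 (Monotonicity).** *For every value of its noise, each of $f_1,\dots,f_p,f_Y$ is nondecreasing in the causes.*

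Under Assumption 1, $U_Y$ is independent of $(\mathbf X,\mathbf X^S)$. Hence
$$\pi\,\mathrm{CR}(S)\ge\mathrm E[Y-Y^S]=\mathrm E[R-r(\mathbf X^S)].\tag{2}$$
Under Assumption 2, induction along the order shows that $S\subseteq S'$ implies $\mathbf X^{S'}\le\mathbf X^S\le\mathbf X$. In that case (2) is an equality, and enlarging a set never lowers its change rate.

### 4.2 ATTRIBUTION RULES UNDER MONOTONICITY

For $\delta>0$ and $t\in[0,1]$, let $g(t)=t\log\frac{1+\delta}{t+\delta}$. Then $g(0)=g(1)=0$, $g''\le-1/(1+\delta)$, and
$$-t\log t-\delta(1-t)\le g(t)\le-t\log t.\tag{3}$$
Indeed, the difference $-t\log t-g(t)=t\log\frac{t+\delta}{t(1+\delta)}$ is nonnegative, and it is at most $\delta(1-t)$ because $\log x\le x-1$.

The following inequality is the main tool. It controls the unobserved counterfactual world through decisions made in the factual one. The proof uses a potential function in the manner of Burkholder [1984].

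**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $\phi$ be a nonincreasing function of the record with values in $[0,1]$. Put*
$$a_i=\mathrm E[\phi(\mathbf X)\mid\mathbf X_{\le i}],\qquad S=\{i:\delta\xi_i<a_{i-1}-a_i\}.$$
*Then $S$ contains only present causes. For every $(\mathcal F_i)$-stopping time $\sigma\le p$,*
$$\mathrm E\big[\phi(\mathbf X^{S\cap[\sigma]})-\phi(\mathbf X)\big]\ge g(a_0)-\mathrm E\,g(a_\sigma).$$

*Proof.* Let $u_i(\mathbf z)$ be the mean of $\phi$ when the first $i$ causes are set to $\mathbf z$. Then $u_i$ is nonincreasing, $a_i=u_i(\mathbf X_{\le i})$, and
$$u_{i-1}(\mathbf z)=\mathrm E\,u_i(\mathbf z,f_i(\mathbf z,U_i)).$$
In particular $a_i\ge a_{i-1}$ when $X_i=0$, which proves the first claim.

Put $\mathbf X'=\mathbf X^S$ and $b_i=u_i(\mathbf X'_{\le i})$. This process is adapted, and $a_i\le b_i$ because $\mathbf X'\le\mathbf X$. We show that $W(a_i,b_i)$ is a submartingale, where
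$$W(a,b)=b+a\log\frac{1+\delta}{b+\delta}.$$

Fix $i$ and condition throughout on $\mathcal F_{i-1}$. Write $a=a_{i-1}$, $b=b_{i-1}$, $\alpha=a_i-a$, and
$$b^\circ=u_i(\mathbf X'_{<i},0),\qquad\tilde b=u_i\big(\mathbf X'_{<i},f_i(\mathbf X'_{<i},U_i)\big).$$
Here $b^\circ$ is constant, $\mathrm E\alpha=0$, $\mathrm E\tilde b=b$, and $a_i\le\tilde b\le b^\circ$.

Let $\hat b=b^\circ$ if $\alpha<-\delta$, and $\hat b=\tilde b$ otherwise. Given $U_i$, the variable $b_i$ equals $b^\circ$ with probability $\theta=\min\{1,(-\alpha)_+/\delta\}$, and equals $\hat b$ otherwise. Put $D=\log\frac{b^\circ+\delta}{\hat b+\delta}\ge0$. Since $e^D-1\ge D$,
$$W(a_i,b^\circ)-W(a_i,\hat b)=b^\circ-\hat b-a_iD\ge(\hat b+\delta-a_i)D\ge\delta D .$$
Also
$$W(a_i,\hat b)=W(a,\hat b)+\alpha D+\alpha\log\frac{1+\delta}{b^\circ+\delta},$$
and the last term has mean zero. Therefore
$$\mathrm E\,W(a_i,b_i)\ge\mathrm E\,W(a,\hat b)+\mathrm E[(\alpha+\delta\theta)D].$$

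If $\alpha\ge-\delta$, then $\alpha+\delta\theta\ge0$. If $\alpha<-\delta$, then $D=0$. So the second term is nonnegative. The function $W(a,\cdot)$ is convex, its slope at $b$ is $1-a/(b+\delta)\ge0$, and $\mathrm E\hat b\ge b$. So the first term is at least $W(a,b)$, and the submartingale property follows.

Since $b_0=a_0$ and $a_\sigma\le b_\sigma$, optional stopping gives
$$a_0+g(a_0)\le\mathrm E\,W(a_\sigma,b_\sigma)\le\mathrm E\,b_\sigma+\mathrm E\,g(a_\sigma).$$
Finally, $\mathbf X^{S\cap[\sigma]}$ agrees with $\mathbf X'$ up to time $\sigma$ and then evolves without intervention. Hence $\mathrm E\,b_\sigma=\mathrm E\,\phi(\mathbf X^{S\cap[\sigma]})$. □

We will bound sizes as follows. Suppose a rule names only present causes, and names $i$ with conditional probability at most $\lambda d_i$, given the record and any auxiliary variable that determines the $d_i$. Two applications of the Cauchy–Schwarz inequality give
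$$\mathrm E[\,|S|\mid Y=1]\le\lambda\Big(\frac n\pi\,\mathrm E\Big[R\sum_id_i^2\Big]\Big)^{1/2}.\tag{4}$$

We now construct the main rule. Fix $\varepsilon\in(0,1)$. For a threshold $s$, put
$$a_i^s=\mathrm P(R\le s\mid\mathbf X_{\le i}),\qquad T_s=\{i:\varepsilon\xi_i<a^s_{i-1}-a^s_i\},$$
using the same coins for all $s$. Draw an independent uniform $V$ on $(0,1)$, and let $s_j=e^{-\varepsilon(j+V)}$ for $j\ge0$. The rule is
$$S=\bigcup_{j:\ s_j\ge\varepsilon R}T_{s_j},\tag{5}$$
with $S=\varnothing$ if $R=0$.

**Theorem 1.** *Under Assumptions 1 and 2, rule (5) satisfies*
$$\mathrm E[\,|S|\mid Y=1]\le\frac{\sqrt n}{\varepsilon^2},\qquad\mathrm{CR}(S)\ge\rho(F)-3\varepsilon .$$
*Consequently, for every $k\ge1$,*
$$\mathrm{CR}^*_k\ge\rho(F)-4(\sqrt n/k)^{1/3}.$$

*Proof.* For measurable $\psi\ge0$, a change of variables gives
$$\mathrm E\sum_j\varepsilon s_j\psi(s_j)=\int_0^1\psi(s)\,ds.\tag{6}$$

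*Change rate.* Apply Lemma 1 with $\phi=\mathbf 1\{r\le s\}$, $\delta=\varepsilon$ and $\sigma=p$. Since $g(a_p^s)=0$, inequality (3) gives
$$\mathrm P\big(r(\mathbf X^{T_s})\le s<R\big)\ge-F(s)\log F(s)-\varepsilon(1-F(s)).$$
Let $\mathcal J=\{j:r(\mathbf X^{T_{s_j}})\le s_j<R\}$. By (6),
$$\mathrm E\sum_{j\in\mathcal J}\varepsilon s_j\ge\pi\rho(F)-\varepsilon\pi .$$

We now bound the same sum from above. By (6), the terms with $s_j<\varepsilon R$ contribute at most $\varepsilon\pi$ in expectation. Every other $j\in\mathcal J$ has $T_{s_j}\subseteq S$, so $R'\le s_j<R$, where $R'=r(\mathbf X^S)$.

The indices with $R'\le s_j<R$ are consecutive, and the first contributes at most $\varepsilon R$. For the others $\varepsilon s_j\le s_{j-1}-s_j$, so they sum to at most $R-R'$. Thus
$$\pi\rho(F)-\varepsilon\pi\le\mathrm E[R-R']+2\varepsilon\pi,$$
and (2) gives the bound on $\mathrm{CR}(S)$.

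*Size.* Let $d_i^2=\sum_{j:s_j\ge\varepsilon R}(a^{s_j}_i-a^{s_j}_{i-1})^2$. Given $\mathbf X$ and $V$, cause $i$ is named with probability at most $d_i/\varepsilon$. Orthogonality of martingale increments gives
$$\sum_i\mathrm E(a_i^s-a_{i-1}^s)^2=F(s)(1-F(s))\le1-F(s).$$
Every term of $d_i^2$ has $R\le s_j/\varepsilon$. Hence, by (6),
$$\mathrm E\Big[R\sum_id_i^2\Big]\le\mathrm E\sum_j\frac{s_j}\varepsilon\,(1-F(s_j))=\frac\pi{\varepsilon^2}.$$
Now apply (4) with $\lambda=1/\varepsilon$.

*Fixed budget.* If $k\le\sqrt n$, the claimed bound is negative. Otherwise take $\varepsilon=(\sqrt n/k)^{1/3}$ and discard $S$ when $|S|>k$. By Markov's inequality this loses at most $\sqrt n/(k\varepsilon^2)=\varepsilon$. □

The error in Theorem 1 does not depend on the graph, the number of levels or the rarity of the outcome. The rule needs no search over subsets, only $O(p\varepsilon^{-1}\log(e/\varepsilon R))$ observational probabilities. If these are estimated to within $1/p$, for instance by forward simulation, one can add $2/p$ to each estimated increment. This yields a superset of (5) with at most $4/\varepsilon$ further causes on average.

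A simpler rule names each cause with probability proportional to the rise in predicted risk when that cause is revealed:
$$S_\lambda=\{i:\xi_i<\lambda(M_i-M_{i-1})\}.$$
Such increments are a familiar device for credit assignment [Arjona-Medina et al., 2019]. Here they come with a counterfactual guarantee.

**Theorem 2.** *Under Assumptions 1 and 2, $\mathrm E[\,|S_\lambda|\mid Y=1]\le\lambda\sqrt{n\kappa}$ for every $\lambda>0$. Moreover:*

*(a) If the causes are binary, then $\mathrm{CR}(S_\lambda)\ge\rho(F)-(\lambda\pi)^{-1/2}$.*

*(b) If $1\le k\le\sqrt n$, then $\mathrm{CR}_k^*\ge\kappa^{3/2}k/(12\sqrt n)$.*

*Proof.* The set $S_\lambda$ is that of Lemma 1 with $\phi=1-r$ and $\delta=1/\lambda$. The size bound follows from (4), since $R\le1$ and $\sum_i\mathrm E(M_i-M_{i-1})^2=\pi\kappa$.

(a) For $w>0$ and real $s$, let
$$\phi_s=\frac1w\int_s^{s+w}\mathbf 1\{r\le t\}\,dt.$$
Because $X_i$ is binary, $a^t_{i-1}-a^t_i$ is nonnegative for all $t$ when $X_i=1$, and nonpositive for all $t$ when $X_i=0$. Its integral over $t$ is $M_i-M_{i-1}$. So the martingale of $\phi_s$ falls at step $i$ by at most $(M_i-M_{i-1})_+/w$. With $\delta=1/(\lambda w)$, the set of Lemma 1 for $\phi_s$ is therefore contained in $S_\lambda$, and
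$$\mathrm E[\phi_s(\mathbf X^{S_\lambda})-\phi_s(\mathbf X)]\ge g(\mathrm E\phi_s(\mathbf X))-\mathrm E\,g(\phi_s(\mathbf X)).$$

Integrate over $s\in\mathbb R$. The left side becomes $\pi\,\mathrm{CR}(S_\lambda)$. By concavity and (3), the first term on the right integrates to at least $\int_0^1g(F(t))\,dt\ge\pi\rho(F)-\delta\pi$. The second integrates to $w\int_0^1g\le w/4$. Taking $w=2\sqrt{\pi/\lambda}$ proves (a).

(b) Assume $\kappa>0$ and take $\lambda=k\sqrt\kappa/(2\sqrt n)\le1/2$. Let $\sigma$ be the $k$th element of $S_\lambda$, or $p$ if there is none. With $\delta=1/\lambda$ we have $g''\le-2\lambda/3$. Lemma 1 and (2) then give
$$\pi\,\mathrm{CR}(S_\lambda\cap[\sigma])\ge\tfrac\lambda3\mathrm{Var}(M_\sigma).$$
The event $\{|S_\lambda|\ge k\}$ belongs to $\mathcal F_\sigma$, and $M_\sigma=R$ outside it. Hence
$$\mathrm E(R-M_\sigma)^2\le\mathrm E[R^2;|S_\lambda|\ge k]\le\pi\,\mathrm P(|S_\lambda|\ge k\mid Y=1)\le\frac{\pi\lambda\sqrt{n\kappa}}k=\frac{\pi\kappa}2 .$$
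Thus $\mathrm{Var}(M_\sigma)\ge\pi\kappa/2$, and the change rate is at least $\lambda\kappa/6$. □

### 4.3 A GENERAL MINIMAX RESULT

Fix a distribution function $F$ on $[0,1]$ with mean $\pi>0$. A sequence of models with $p\to\infty$ causes *has limit $F$* if its risk distributions converge weakly to $F$. The corresponding values of $\pi$, $\kappa$ and $\rho$ then converge, the last by bounded convergence. The budget $k\ge1$ may depend on $p$.

Let $Q$ be the quantile function of $F$, and let $\Phi$ be the standard normal distribution function. Since $Q$ is bounded and has countably many discontinuities, it preserves convergence in law to a continuous limit. In all constructions below, $Y=\mathbf 1\{U_Y<r(\mathbf X)\}$ with $U_Y$ uniform.

**Lemma 2.** *There are binary models satisfying Assumptions 1 and 2, with limit $F$, in which $\mathrm{CR}_k^*\le(1/\pi+o(1))\,k/\sqrt p$.*

*Proof.* Take independent fair causes with sum $B$. Let $r=\psi_p(B)$, where $\psi_p(b)=Q(\Phi((2b-p)/\sqrt p))$. The central limit theorem gives the limit $F$. Removing $k$ causes lowers $B$ by at most $k$, and every binomial point probability is at most $p^{-1/2}$. Therefore
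$$\mathrm E[R-r(\mathbf X^S)]\le\sum_{b=1}^p\big(\psi_p(b)-\psi_p(b-1)\big)\,\mathrm P(b\le B<b+k)\le\frac k{\sqrt p}.\qquad\square$$

The second obstruction is that an early cause can hide a backup cause from the record.

**Lemma 3.** *If $k=o(p)$, there are binary models satisfying Assumptions 1 and 2, with limit $F$, in which $\limsup\mathrm{CR}_k^*\le\rho(F)$.*

*Proof.* Put $\eta=(kp)^{-1/2}$, so that $k\eta\to0$ and $p\eta\to\infty$. Let $U_1,U_2,\dots$ be independent Bernoulli$(\eta)$ variables. With $X_0=0$, define
$$X_i=\max(X_{i-1},U_i),\qquad r(\mathbf x)=\max_{i\le p}x_i\,Q\big((1-\eta)^i\big).$$

Let $I_1<I_2$ be the first two indices with $U_i=1$. Then $\mathrm P(I_2\le p)\to1$. The pair $((1-\eta)^{I_1},(1-\eta)^{I_2-I_1})$ converges in law to independent uniforms $(V_1,V_2)$. Since $R=Q((1-\eta)^{I_1})$ when $I_1\le p$, the sequence has limit $F$.

The record is a function of $I_1$, and $I_2-I_1$ is an independent geometric variable. Hence any rule with $|S|\le k$ has $\mathrm P(I_2\in S)\le k\eta$. If $I_2\le p$ and $I_2\notin S$, then $X^S_{I_2}=1$, so $r(\mathbf X^S)\ge Q((1-\eta)^{I_2})$. Because $\mathrm P(V_1V_2\le t)=t-t\log t$, we obtain, uniformly over rules,
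$$\mathrm E\,r(\mathbf X^S)\ge\mathrm E\,Q(V_1V_2)-o(1)=\int_0^1(1-F+F\log F)\,ds-o(1)=\pi-\pi\rho(F)-o(1).$$
Equality in (2) completes the proof. □

The obstruction is not due to a failure of positivity. Replace each $f_i$ by the constant $0$, independently with probability $p^{-2}$. Every record then has positive probability, so CCCE is identified. Under any rule, the factual and counterfactual worlds are both unchanged with probability at least $1-1/p$, so the lemma still holds.

**Theorem 3.** *Let $F$ be nondegenerate. Consider sequences of models with limit $F$ that satisfy Assumptions 1 and 2.*

*(a) If $1\le k\le\sqrt p$, every such sequence satisfies*
$$\liminf\,(\sqrt p/k)\,\mathrm{CR}_k^*\ge\kappa^{3/2}/12,$$
*and some binary sequence satisfies $\limsup\,(\sqrt p/k)\,\mathrm{CR}_k^*\le1/\pi$.*

*(b) If $k/\sqrt p\to\infty$ and $k/p\to0$, every such sequence satisfies*
$$\liminf\mathrm{CR}_k^*\ge\rho(F),$$
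*and some binary sequence satisfies $\mathrm{CR}_k^*\to\rho(F)$.*

*Proof.* Take $n=p$. Part (a) follows from Theorem 2(b) and Lemma 2. Part (b) follows from Theorem 1 and Lemma 3. □

### 4.4 ATTRIBUTION WITHOUT MONOTONICITY

Assumption 2 compares potential outcomes within an individual and cannot be verified from data. The next condition follows from it and concerns only average risks. It uses no order on the levels.

**Assumption 3 (Safest baseline).** *For all $i$, $\mathbf z$ and $x$, we have $v_i(\mathbf z,x)\ge v_i(\mathbf z,0)$.*

If all records have positive probability and Assumption 1 holds, this is the testable condition
$$\mathrm P(Y=1\mid\mathbf X_{<i}=\mathbf z,X_i=x)\ge\mathrm P(Y=1\mid\mathbf X_{<i}=\mathbf z,X_i=0).$$
Put $\omega_i=v_i(\mathbf X_{<i},0)$ and $\omega=\min_i\omega_i$. Under Assumption 3, $\omega\le\min(\pi,R)$.

**Theorem 4.** *Under Assumptions 1 and 3, for every integer $L\ge1$ there is a rule with*
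$$\mathrm E[\,|S|\mid Y=1]\le1+\sqrt{8p\log(L/\pi)},\qquad\mathrm{CR}(S)\ge1-\frac{\mathrm E\,\omega}\pi-\frac1L .$$
*If $Y$ is a function of $\mathbf X$, then $1-\mathrm E\,\omega/\pi\ge\rho(F)$. Under positivity, the rule depends only on the causal order and the observational distribution.*

The proof splits the history near its lowest risk, as in the path decomposition of Williams [1974]. It then uses acceptance probabilities of the kind in Marton's [1986] coupling. The last step is the maximal inequality behind the $-x\log x$ bound of Hill and Kertz [1983].

*Proof.* Let $\ell_j=j\pi/L$ for $1\le j\le L$. Let $\tau_j$ be the first $i$ with $\omega_i\le\ell_j$, or $\infty$ if there is none. Let $J$ be the least $j$ with $\tau_j\le p$, so that $\ell_J\le\omega+\pi/L$. Put $h_i^j=\mathrm P(J=j\mid\mathbf X_{\le i})$ and
$$S_j=\{\tau_j\}\cup\{i>\tau_j:\xi_ih^j_i>h^j_{i-1}\},$$
with $S_j=\varnothing$ if $\tau_j=\infty$. The rule is $S=S_J$.

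*Change rate.* Fix $j$ and drop it from $h$ and $\tau$. Let $\mathbf X'=\mathbf X^{S_j}$ and $M_i'=v_i(\mathbf X'_{\le i})$, which is an adapted process. Put
$$m^\circ=v_i(\mathbf X'_{<i},0),\qquad\tilde m=v_i\big(\mathbf X'_{<i},f_i(\mathbf X'_{<i},U_i)\big).$$
Assumption 3 gives $\tilde m\ge m^\circ$. On $\{\tau<i\}$,
$$\mathrm E[h_iM_i'\mid\mathcal F_{i-1}]=h_{i-1}m^\circ+\mathrm E[\min(h_i,h_{i-1})(\tilde m-m^\circ)\mid\mathcal F_{i-1}]\le h_{i-1}M'_{i-1}.$$
Thus $h_iM'_i$ is a supermartingale from time $\tau$ on. Also $M'_\tau=\omega_\tau\le\ell_j$ and $h_p=\mathbf 1\{J=j\}$. It follows that
$$\mathrm E[r(\mathbf X^S);J=j]\le\ell_j\,\mathrm E[h_\tau;\tau\le p]=\ell_j\,\mathrm P(J=j).$$
Summing over $j$ gives $\mathrm E\,r(\mathbf X^S)\le\mathrm E\,\omega+\pi/L$. Now use (2).

*Size.* Let $t_i=h^J_{i-1}/h^J_i$ and $\theta_i=(1-t_i)_+$. Then $\mathrm E[\,|S|\mid\mathbf X]\le1+\sum_i\theta_i$.

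Conditionally on $J=j$, we have $\mathrm E[t_i\mid\mathbf X_{<i}]\le1$ and $\prod_it_i=\mathrm P(J=j)$. The first fact shows that $\prod_i(1+t_i)/2$ has conditional mean at most one. With $y=(1-t)/(1+t)$,
$$\frac{1+t}{2\sqrt t}=(1-y^2)^{-1/2}\ge e^{y^2/2}\ge e^{(1-t)_+^2/8}.$$
Therefore
$$\mathrm E\exp\Big(\tfrac18\sum_i\theta_i^2\Big)\le\sum_j\mathrm P(J=j)^{1/2}\le L.$$
Conditioning on $Y=1$ costs at most a factor $1/\pi$. Jensen's inequality gives $\mathrm E[\sum_i\theta_i^2\mid Y=1]\le8\log(L/\pi)$, and Cauchy–Schwarz gives the size bound.

*Deterministic outcomes.* Fix $0\le\ell<\pi$, and let $\tau$ be the first $i$ with $\omega_i\le\ell$. If $Y=0$, then $R=0$, so $\tau\le p$. The event $\{\tau=i\}$ is determined by $\mathbf X_{<i}$. On it $M_{i-1}>\ell$, because $M_0=\pi$ and $M_{i-1}\ge\omega_{i-1}$ for $i>1$. Hence
$$1-\pi=\sum_i\mathrm E[1-M_{i-1};\tau=i]\le(1-\ell)\,\mathrm P(\omega\le\ell).$$
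Integrating over $\ell$ gives $\pi-\mathrm E\,\omega\ge-(1-\pi)\log(1-\pi)$, which is the claim by (1). □

When $F$ is supported on $\{0,1\}$, the models of Lemma 3 have deterministic outcomes and satisfy Assumption 3. Theorem 4 and Markov's inequality therefore show that Theorem 3(b) holds for deterministic outcomes with Assumption 3 in place of Assumption 2. Under positivity, a single rule has this guarantee in every unconfounded model compatible with the data.

Some condition of this kind is necessary, even if the analyst may choose the values assigned to the named causes.

**Theorem 5.** *For every $F$ with positive mean and every $k=o(p)$, there are binary models satisfying Assumption 1, with limit $F$, that have the following property. Uniformly over rules that read the record and set at most $k$ causes to arbitrary values, the change rate tends to zero.*

*Proof.* Put $m=\lfloor\sqrt{p/k}\rfloor$, $b=\lfloor(\log_2m)/8\rfloor$ and $\gamma=2^{-b}$. Then $m\to\infty$, $\gamma\to0$ and $\gamma\ge m^{-1/8}$.

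Use $m$ consecutive blocks. Each has $b+1$ groups of $k+1$ *keys*, followed by one *vote*. For large $p$ this uses at most $p$ causes. The remaining causes come last and do not affect $Y$. Each key is an independent, uniformly random Boolean function of all earlier causes.

In block $j$, let $B_j$ be the parity of the first group. Let $A_j=0$ if all other groups have parity zero, and $A_j=1$ otherwise. The vote is $C_j=B_j\oplus A_jE_j$, where $E_j$ is a fair noise bit. Write $D_j=C_j\oplus B_j$.

A block *raises an alarm* if $A_j=0$ and $D_j=1$. Set $r=1$ if there is an alarm. Otherwise set $r=Q(\Phi(\zeta))$, where $\zeta$ is $\sum_jD_j$ standardized by the mean and variance of Binomial$(m,(1-\gamma)/2)$. Without intervention there is no alarm and $D_j=A_jE_j$, so the sequence has limit $F$.

An intervention that changes no value in the blocks leaves $Y$ unchanged. Otherwise let $t$ be the block of the first changed value, and use primes for counterfactual values. Condition on the record, the rule's randomness and all the $E_j$. Every later key that is not set is evaluated at a nonfactual history, so it is a fresh fair bit. Every group in a later block contains such a key. The pairs $(A'_j,B'_j)$, $j>t$, are therefore independent and have their original law.

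Let $H$ be the number of later votes that are set. Each raises an alarm independently with probability $\gamma/2$. If $H>m^{1/4}$, the counterfactual risk is thus $1$, except with probability at most $\exp(-m^{1/8}/2)$. If $H\le m^{1/4}$, then
$$\sum_jD'_j\ge\sum_jD_j-1-m^{1/4}-\Big|\sum_{j>t}E_j(A_j-A_j')\Big| .$$

Center $A_j$ and $A'_j$ at $1-\gamma$. Kolmogorov's maximal inequality bounds the sum involving $A_j$ by $O_P(\sqrt{m\gamma})$, uniformly in $t$. The conditional Chebyshev inequality gives the same bound for the sum involving $A'_j$. So $\zeta$ falls by at most $o_P(1)$.

Since $\zeta$ is asymptotically normal, and $Q\circ\Phi$ is bounded, monotone and almost everywhere continuous,
$$\mathrm P(Y=1,Y'=0)=\mathrm E(R-r(\mathbf X'))_+\to0.\qquad\square$$

## 5 COMPARISON WITH EXISTING METHODS

The baselines of Zhao et al. [2023] rank causes either by a population quantity, such as the average causal effect or the probability of necessity, or by the individual's PostTCE. In the worst case, both approaches need a linear number of causes.

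**Proposition 1.** *Let $F$ have positive mean, and let $k=o(p)$. For each of the following, there are binary models satisfying Assumptions 1 and 2, with limit $F$, in which the change rate tends to zero:*

*(a) all rules that name at most $k$ causes without reading the record;*

*(b) the rule that names the $k$ causes with the largest PostTCE.*

*Proof.* (a) In the models of Lemma 3, such a rule has $\mathrm P(I_1\in S)\le k\eta\to0$. If $I_1\notin S$, then $r(\mathbf X^S)=R$.

(b) Take independent fair causes. Let $B$ be the sum of the first $m=\lfloor p/2\rfloor$. Call the others *decoys*, and let $D$ be their average. With $b=\lceil p^{1/4}\rceil$ and $\psi_m$ as in Lemma 2, set
$$r=\psi_m\big(b\lfloor B/b\rfloor\big)\Big(1-\frac{1-D}p\Big).$$
This sequence has limit $F$. Unimodality of the binomial law gives $\mathrm P(b\text{ divides }B)\le1/b+2/\sqrt m\to0$.

For a case in which $b$ does not divide $B$, each of the first $m$ causes has PostTCE zero, while each present decoy has positive PostTCE. With probability tending to one, at least $k$ decoys are present. The rule then names only decoys and lowers the risk by at most $1/p$. □

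Table 1: Worst-case limiting change rate under Assumptions 1 and 2, for $\sqrt p\ll k\ll p$.

| Method | Limit |
|---|---|
| Ranking by any population quantity | $0$ |
| Ranking by PostTCE | $0$ |
| Maximizing CCCE over sets of size at most $k$ | $\rho(F)$ |
| Rule (5), tuned and truncated as in Theorem 1 | $\rho(F)$ |

Thus the advantage of joint attribution that Zhao et al. observed experimentally can be as large as a reduction from order $p$ to order $\sqrt p$ in the number of causes needed.

## 6 CONCLUDING REMARKS

In unconfounded monotone models with a known order, the worst-case change rate has order $k/\sqrt p$ up to $k=\sqrt p$. For $\sqrt p\ll k\ll p$, it tends to the normalized cumulative entropy of the risk. An explicit rule attains this limit without identifying the effect of any particular set.

The guarantees are averages over cases, and individual models may allow much better attribution than the worst case. We have treated the observational distribution as known and make no claim about sample size. We have not determined the exact limit when $k$ is a constant multiple of $\sqrt p$ or of $p$. Under Assumption 3 alone, we have proved sharpness only for deterministic outcomes.
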